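# Kantorovich's Majorant Principle Is Exact for Large Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method, started at the origin, for $F(x)=Ax-T(x)=0$ in $\mathbb R^n$. Here $A$ is a normalized matrix of bounded condition number, and $T$ has independent centered Gaussian coordinates with covariance $\xi(\langle x,y\rangle)/n$. Let $\{t_k\}$ be the Newton sequence of $f(t)=\xi(t)-t$, and let $n\to\infty$ with $k$ fixed. If $f$ has a root, the steps become orthogonal and $\|x_{k+1}-x_k\|^2\to t_{k+1}-t_k$ in probability. If the first root $t_*$ is simple, then with probability tending to one the method converges $Q$-quadratically, and $\|x_*-x_k\|^2\to t_*-t_k$. If $f$ has no root, the method breaks down or leaves any fixed ball inside the domain. We also prove lower bounds for all methods that use a fixed number of rounds, each with $o(n)$ evaluations of $F$ and $F'$. When $t_*$ exists and is simple, none of them approximates $x_*$ better than Newton's method in the limit. In all other cases, none approaches a zero in a fixed ball faster than linearly.

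AMSC: 65H10, 49M15, 65Y20, 60G15.

## 1 Introduction

The majorant principle compares Newton's method for an equation $F(x)=0$ with Newton's method for a scalar equation $f(t)=0$. In the form given by Ferreira and Svaiter [12], the conclusions depend on the first root $t_*$ of $f$. If this root exists, the iterates converge and $\|x_*-x_k\|\le t_*-t_k$. If it is simple, they converge $Q$-quadratically. The theorems of Kantorovich [17] and Smale [21] are special cases; see also [23].

These results give sufficient conditions and upper bounds. They are sharp because $F=f$ attains them, but that example says little about a typical system with many unknowns. For such a system, is there a scalar function that gives the actual errors? Is the existence of a root necessary? Can another method do better with the same information?

We answer these questions for Gaussian systems in the limit of large dimension. With a majorant function computed from the covariance, the inequalities of the principle become identities for squared norms, and Pythagoras' theorem replaces the triangle inequality. The iterates escape if $f$ has no root. If the first root is simple, Newton's method is optimal, constants included, for each fixed number of rounds of evaluations. Otherwise no method has a superlinear rate independent of the dimension. Thus the hypothesis $f'(t_*)<0$ isolated in [12] marks a change in the complexity of the problem itself.

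Belga Fedeli, Fyodorov and Ipsen [4] computed the expected number of zeros in this model when $A$ is a multiple of the identity and $T(0)=0$. Deterministic limits are known for first-order iterations on Gaussian data [6, 7] and for strongly convex-concave saddle updates driven by one Gaussian matrix [8]. Those frameworks do not cover Newton's method here, which inverts a new non-symmetric matrix at each step, correlated with the whole past. Work on Smale's 17th problem, such as [5, 18], constructs points from which Newton's method converges for random polynomial systems. Lower bounds for methods that use derivatives are known for worst-case problems [2, 16]. For random polynomial equations, Montanari and Subag [19] prove hardness for algorithms that are Lipschitz in the coefficients. Our lower bounds need no continuity and restrict the evaluations instead.

Several ideas are borrowed. The expansion of Newton iterates over trees [11, 20] suggests the orthogonality of the steps, although our proof does not use it. We compare the true distribution with one in which the trajectory is planted, a technique from random constraint satisfaction [1, 14]. The lower bound counts zeros conditionally on what a method has seen, in the spirit of the branching arguments of [15, 19].

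Subsection 1.1 collects notation and known results. Section 2 states and proves the two main theorems. Section 3 gives examples and lists what remains open.

### 1.1 Notation and auxiliary results

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$$B_r=\{x\in\mathbb R^n:\|x\|^2\le r\},\qquad m_\mu(M)=\tfrac1n\operatorname{tr}(M^TM+\mu I)^{-1}\quad(\mu>0).$$
Unless stated otherwise, limits are taken as $n\to\infty$, and limits of random variables are in probability. An event holds *whp* if its probability tends to one. Positive constants $c,C$ do not depend on $n$.

A vector in $\mathbb R^n$, or an $n\times n$ matrix, is *standard* if its entries are independent $N(0,1/n)$. Let $z,z'$ be independent standard vectors. If a matrix $Q$ and a vector $b$ have bounded norms and are independent of $z,z'$, Chebyshev's inequality gives
$$\langle z,Qz\rangle-\tfrac1n\operatorname{tr}Q\to0,\qquad\langle z,Qz'\rangle\to0,\qquad\langle b,z\rangle\to0.\tag{1}$$

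We use four published results.

**Proposition 1.** *Let $G$ be a standard matrix and $g,g'$ independent standard vectors.*

1. *(Rice's formula [3, Ch. 6].) Let $X:O\to\mathbb R^n$ be a Gaussian field with smooth paths on an open set $O\subset\mathbb R^n$, such that each $X(x)$ has a density $p_x$. Let $W$ be a countable family jointly Gaussian with $X$. For Borel $\phi\ge0$,*
$$\mathbb E\sum_{X(x)=0}\phi(x,W)=\int_O\mathbb E\big[\,|\det X'(x)|\,\phi(x,W)\mid X(x)=0\big]\,p_x(0)\,dx.$$

2. *(Gordon's inequality [13, 22].) For $n\times n$ matrices $B,S$,*
$$\mathbb P\Big(\min_{\|h\|=1}\|Bh+GSh\|<c\Big)\le2\,\mathbb P\Big(\min_{\|h\|=1}\big\{\big\|Bh+\|Sh\|g\big\|+\langle g',Sh\rangle\big\}\le c\Big).$$

3. *(Dozier and Silverstein [9].) If $A$ is deterministic and the eigenvalue distribution of $AA^T$ converges to $\Lambda$, then $m_\mu(A-\sigma G)$ converges to a number $m>0$ satisfying*
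$$m=\int\frac{u}{s+\mu u^2}\,d\Lambda(s),\qquad u=1+\sigma^2m.$$

4. *(Kantorovich's theorem [12, 17].) Suppose $F'$ is $L$-Lipschitz within distance $2\beta$ of $x$, $\|F'(x)^{-1}\|\le K$, $\|F'(x)^{-1}F(x)\|\le\beta$ and $KL\beta\le1/4$. Then Newton's method started at $x$ converges to a zero within distance $2\beta$ of $x$. Each error is at most $KL$ times the square of the preceding one.*

The next identity is classical when $B$ and $\Sigma$ are multiples of the identity; compare [10].

**Proposition 2.** *Let $B$ be a fixed $n\times n$ matrix, and let $Y$ have independent $N(0,\Sigma/n)$ rows. Then*
$$\mathbb E\det(B+Y)=\det B,\qquad\mathbb E\det(B+Y)^2=\int_0^\infty \exp(-s)\det\big(B^TB+\tfrac sn\Sigma\big)\,ds.$$

*Proof.* After an orthogonal change of columns, $\Sigma=\operatorname{diag}(\lambda_j)$ and the entries of $Y$ are independent. Expand the determinant in these entries. The monomials are orthogonal in $L^2$, and the constant term is $\det B$. For row and column sets $I,J$ of equal size there are $|J|!$ monomials, each with coefficient $\pm\det B_{I^c,J^c}$. By the Cauchy–Binet formula the second moment is
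$$\sum_J|J|!\,\prod_{j\in J}(\lambda_j/n)\,\det(B^TB)_{J^c,J^c}.$$
Expanding the integrand in powers of $s$ gives the same sum. □

## 2 The Exact Majorant Principle

We first describe the model and state the results. The proofs then treat the scalar function, the random operator, convergence, escape and optimality, in that order.

Fix a power series $\xi(t)=\sum_{p\ge0}c_pt^p$ with radius of convergence $R\in(0,\infty]$ such that

**h1)** $c_0>0$ and $c_p\ge0$ for all $p$;

**h2)** $c_p>0$ for some $p\ge2$.

For each $n$, let $A$ be a deterministic $n\times n$ matrix with
$$\|A\|\le\kappa,\qquad\|A^{-1}\|\le\kappa,\qquad\|A^{-1}\|_F^2=n,$$
where $\kappa$ is fixed. The last condition fixes the scale of the equation. Let $G_p$, $p\ge0$, be independent $n\times n^p$ matrices with independent $N(0,1)$ entries. For $\|x\|^2<R$ and $0\le t<R$, put
$$T(x)=\frac1{\sqrt n}\sum_{p\ge0}\sqrt{c_p}\,G_p\,x^{\otimes p},\qquad F(x)=Ax-T(x),\qquad f(t)=\xi(t)-t.\tag{2}$$
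We call $f$ the *majorant function*. The two Newton sequences start at $x_0=0$ and $t_0=0$:
$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\qquad t_{k+1}=t_k-f(t_k)/f'(t_k).$$

**Theorem 3.** *Let $F$ and $f$ be given by (2). Suppose that*

**h3)** *$f$ has a root in $(0,R)$,*

*and let $t_*$ be the smallest one. Then, for fixed $j\le k$, the iterate $x_k$ is well defined whp and*
$$\langle x_j,x_k\rangle\to t_j,\qquad\|x_k-x_j\|^2\to t_k-t_j,\qquad\|F(x_k)\|^2\to f(t_k).\tag{3}$$
*Suppose, more strongly, that*

**h4)** *$t_*$ exists and $f'(t_*)<0$.*

*Then there is a constant $C$ such that whp the whole sequence $\{x_k\}$ is well defined, converges to a zero $x_*$ of $F$, and satisfies $\|x_*-x_{k+1}\|\le C\|x_*-x_k\|^2$ for all $k$. For each fixed $k$,*
$$\|x_*-x_k\|^2\to t_*-t_k.\tag{4}$$

*Conversely, if **h3** fails, then for each $r\in(0,R)$ there is a $k$, independent of $n$, such that whp one of $x_1,\dots,x_k$ is undefined or lies outside $B_r$.*

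**Remark 1.** By (4), the ratio $\|x_*-x_{k+1}\|/\|x_*-x_k\|^2$ has a deterministic limit. As $k\to\infty$, the square of that limit tends to $f''(t_*)/(-2f'(t_*))$, which is the constant of [12, Theorem 2].

**Definition 1.** A *$k$-round method* chooses subspaces $V_0\subset\dots\subset V_k$ of $\mathbb R^n$, with dimensions bounded by a deterministic $o(n)$, and returns a point $\hat x\in V_k$. The space $V_0$ depends only on a random seed independent of $F$. The space $V_{j+1}$ is a measurable function of the seed and of the values of $F$ and $F'$ at the points of $V_j$ in the domain. The method may know $A$ and $\xi$.

This covers every algorithm that makes $k$ rounds of $o(n)$ simultaneous evaluations of $F$ and $F'$, whatever its memory and computing power. Indeed, take the spans of the points chosen so far, and add the output at the end. Newton's method produces $x_k$ in $k$ rounds of one evaluation each.

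For $r\in(0,R)$, put $b=\xi(0)/\xi'(r)$, $\rho=\big(2+r\xi'''(r)/\xi''(r)\big)^{-1}$, and
$$\varepsilon_k=\begin{cases}t_*-t_k&\text{if h4 holds and }f'(r)<0,\\ \min\{t_*-t_k,\ b\rho^k\}&\text{if h4 holds and }f'(r)\ge0,\\ b\rho^k&\text{if h4 fails.}\end{cases}$$

**Theorem 4.** *Let $F$ be given by (2). Fix $k\ge0$, $r\in(0,R)$ and $\eta>0$. For any $k$-round method, whp every zero $y$ of $F$ in $B_r$ satisfies*
$$\|\hat x-y\|^2\ge\varepsilon_k-\eta.$$
*In particular, under **h4**, whp $\|\hat x-x_*\|^2\ge t_*-t_k-\eta$. By (4), Newton's method attains this bound.*

Conditions **h1** and **h2** are in force throughout. Conditions **h3** and **h4** are assumed only where stated.

### 2.1 The majorant function

Write $d_j=t_{j+1}-t_j$ and $e(t,q)=\xi(q)-\xi(t)-\xi'(t)(q-t)$. Call $k\ge0$ *admissible* if $t_j<R$, $f(t_j)>0$ and $f'(t_j)<0$ for all $j<k$. In that case
$$d_j>0,\qquad\xi(t_j)+\xi'(t_j)d_j=t_{j+1}\qquad(j<k).\tag{5}$$

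**Proposition 5.** *Under **h3**, every $k$ is admissible and $t_k$ increases to $t_*$. Under **h4**, $d_k\le Cd_{k-1}^2$ with $C$ independent of $k$. If **h3** fails and $r<R$, some admissible $k$ satisfies either $t_k>r$, or $t_k\le r$ and $f'(t_k)\ge0$.*

*Proof.* Under **h3**, convexity gives $f'(0)<0$, and the first claim is [12, Proposition 3 and Corollary 5] for $f/|f'(0)|$. The second follows from
$$|f'(t_*)|\,d_k\le f(t_k)=e(t_{k-1},t_k)\le\xi''(t_*)\,d_{k-1}^2/2.$$
For the third, note that $f'\ge-1$. Hence $d_j\ge\min_{[0,r]}f>0$ as long as $t_j\le r$ and $f'(t_j)<0$. □

For the lower bound, define
$$\chi(q)=\max\{1,\xi'(q)\},\qquad\psi(q,\delta)=\frac{e(q-\delta,q)}{\chi(q)-\xi'(q-\delta)}\quad(0<\delta\le q<R),$$
and $\psi(q,0)=0$. Since $0\le\psi(q,\delta)\le\delta$, the function $\psi$ is continuous.

**Proposition 6.** *Let $0\le q\le r$, and let $\delta_0,\dots,\delta_k\in[0,q]$ satisfy*
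$$\delta_0\ge\xi(q)/\chi(q),\qquad\delta_{j+1}\ge\psi(q,\delta_j)\quad(j<k).\tag{6}$$
*Then $\delta_k\ge\varepsilon_k$.*

*Proof.* Suppose first that $\xi'(q)<1$. Then $q\ge\delta_0\ge\xi(q)$, so $f(q)\le0$. Hence **h4** holds, $t_*\le q$, and $\delta_0\ge\xi(t_*)=t_*$.

We have $\psi(q,\delta)=q-\mathcal N(q-\delta)$, where $\mathcal N$ is the Newton map of $f-f(q)$. Its derivative $(f-f(q))f''/f'^2$ is nonnegative on $[0,q]$, so $\psi(q,\cdot)$ is nondecreasing. For fixed $\delta\le t_*$, replacing $q$ by $t_*$ does not increase the numerator of $\psi$ and does not decrease its denominator. Therefore $\delta_j\ge t_*-t_j$ implies
$$\delta_{j+1}\ge\psi(t_*,t_*-t_j)=t_*-t_{j+1}.$$

Suppose now that $\xi'(q)\ge1$, so that $f'(r)\ge0$ and $\delta_0\ge b$. Put $\tau=q-\delta$. Then $\psi(q,\delta)$ is the mean of $q-u$ for the probability density proportional to $\xi''(u)$ on $(\tau,q)$. Let $\gamma=r\xi'''(r)/\xi''(r)$. The function $u\xi'''(u)/\xi''(u)$ is nondecreasing, because $\xi''$ has nonnegative coefficients. Thus $\xi''(u)/u^\gamma$ is nonincreasing on $(0,r]$, and so is $\xi''(u)/(u-\tau)^\gamma$ on $(\tau,q)$. Consequently $\psi(q,\delta)$ is at least the mean of $q-u$ for the density proportional to $(u-\tau)^\gamma$. That mean is $\delta/(\gamma+2)=\rho\delta$, so $\delta_k\ge b\rho^k$. □

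### 2.2 The random operator

Let $H=\bigoplus_{p\ge0}(\mathbb R^n)^{\otimes p}$, and put
$$\Phi(x)=(\sqrt{c_p}\,x^{\otimes p})_p,\qquad W\omega=n^{-1/2}\sum_pG_p\omega_p.$$
Then $T=W\Phi$, and $W$ maps a fixed orthonormal family to independent standard vectors. Differentiating $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$ gives, with $\gamma=\langle x,y\rangle$,
$$\begin{aligned}&\langle\Phi(x)+\Phi'(x)s,\ \Phi(y)+\Phi'(y)s'\rangle\\&\qquad=\xi(\gamma)+\xi'(\gamma)\big(\langle x+s,y+s'\rangle-\gamma\big)+\xi''(\gamma)\langle s,y\rangle\langle x,s'\rangle.\end{aligned}\tag{7}$$
In particular, $\Phi'(x)^*\Phi'(x)=\xi'(\|x\|^2)I+\xi''(\|x\|^2)xx^T$.

We apply $W$ only to linear combinations of vectors $\Phi(x)$ and $\Phi'(x)s$. The next proof shows that, almost surely, the series for all of these converge.

**Proposition 7.** *The map $F$ is almost surely smooth on its domain. For $r<R$, whp $F$, $F'$ and $F''$ are bounded by a constant on $B_r$.*

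*Proof.* Let $|G_p|$ be the maximum of $\langle v_0,G_p(v_1\otimes\dots\otimes v_p)\rangle$ over unit vectors. For unit vectors, $\|\bigotimes v_i-\bigotimes v_i'\|^2\le\sum\|v_i-v_i'\|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E|G_p|\le(p+1)\sqrt n$. By Gaussian concentration, the bound $|G_p|\le2(p+1)\sqrt n$ fails with probability at most $\exp(-(p+1)^2n/2)$. So it holds almost surely for all large $p$, and whp for all $p$. Both claims follow by comparison with $\sum2(p+1)\sqrt{c_p}\,s^p$, whose radius of convergence is $\sqrt R$. □

**Proposition 8.** *Let $\sigma\ge0$ and $\theta>0$ satisfy $\theta(1-\sigma^2)<1$. There is $\mu>0$ such that whp $m_\mu(A-\sigma G)\ge\theta$, where $G$ is standard. If $\sigma^2=\xi'(\tau)$ with $0\le\tau<R$, there is also $\alpha>0$ such that whp*
$$m_\mu(F'(v))\ge\theta\quad\text{for all $v$ with }\big|\|v\|^2-\tau\big|\le\alpha.$$

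*Proof.* Choose $\theta_1>\theta$ with $1/\theta_1+\sigma^2>1$, and then $\mu>0$ with
$$1+\kappa^2\mu(1+\sigma^2\theta_1)^2<1/\theta_1+\sigma^2.$$
Any subsequential limit $\Lambda$ of the eigenvalue distribution of $AA^T$ is supported in $[\kappa^{-2},\kappa^2]$ and has $\int s^{-1}d\Lambda=1$. Proposition 1(3) gives $m\ge u/(1+\kappa^2\mu u^2)$, that is, $1+\kappa^2\mu u^2\ge1/m+\sigma^2$. This is impossible for $m\le\theta_1$. Hence $\liminf\mathbb E\,m_\mu(A-\sigma G)\ge\theta_1$.

The Hoffman–Wielandt inequality for singular values gives
$$|m_\mu(M)-m_\mu(M')|\le\mu^{-3/2}n^{-1/2}\|M-M'\|_F\le\mu^{-3/2}\|M-M'\|.\tag{8}$$
By Gaussian concentration, a fixed deviation of $m_\mu(A-\sigma G)$ from its mean has probability at most $2\exp(-cn^2)$. This proves the first claim.

If $\|v\|^2=\tau$, then $F'(v)$ is distributed as $A-\sigma G$ plus a matrix of rank at most one. The latter changes $m_\mu$ by at most $2/(n\mu)$. Take a union bound over a net of this sphere with small fixed mesh and at most $C^n$ points. Proposition 7 and (8) extend the estimate to a neighborhood of the sphere. □

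### 2.3 Convergence

The iterates depend on $W$, so the vectors to which $W$ is applied are not fixed. The following lemma handles this dependence for one linear equation. It says that an event which is unlikely when the solution is chosen first, and $W$ afterwards, is also unlikely under the true law. Let $\varphi$ denote the density of a standard vector.

**Lemma 9.** *Let $w\in H$ and the linear map $N:\mathbb R^n\to H$ be deterministic, with $w\ne0$, $\|N\|\le C$ and $\|N\|_F^2/n\to\sigma^2<1$. Put $O=\{z:\|Nz\|<(1+\sigma)/2\}$. For $z\in O$, let $\lambda(z)$ be the unique positive number for which*
$$a(z)=w/\lambda(z)+Nz$$
*is a unit vector. Then $I-WN$ is almost surely non-singular, and whp the solution of $y=W(w+Ny)$ equals $\lambda(\zeta)\zeta$ for a unique $\zeta\in O$. For large $n$ and every Borel set $S$,*
$$\mathbb P\big(\zeta\text{ exists},\,(\zeta,W)\in S\big)^2\le\frac2{1-\sigma^2}\int_O\mathbb P\big((z,W)\in S\mid Wa(z)=z\big)\varphi(z)\,dz.$$

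*Proof.* The determinant of $I-WN$ is a polynomial in finitely many independent Gaussian variables, with constant term $1$. So it is almost surely nonzero.

Consider the field $X(z)=z-Wa(z)$ on $O$. We have $X(z)=0$ exactly when $y=\lambda(z)z$ solves the linear equation. Moreover $y$ determines $z$, because $\lambda(z)=\|w+Ny\|$. Hence $X$ almost surely has at most one zero.

Differentiating $\|a\|^2=1$ shows that the range of $a'(z)$ is orthogonal to $a(z)$, and that
$$a'(z)h=Nh-\frac{\langle a,Nh\rangle}{1-\langle a,Nz\rangle}\,\frac w\lambda.$$
Since $\|w/\lambda\|\le2$, the last term has rank at most one and bounded norm. Thus $\|a'(z)\|_F^2/n\to\sigma^2$ uniformly on $O$.

By orthogonality, $X'(z)=I-Wa'(z)$ is independent of $X(z)$. Proposition 2 gives
$$\mathbb E\det X'(z)=1,\qquad\mathbb E\det X'(z)^2\le\int_0^\infty\exp\big(-s+s\|a'(z)\|_F^2/n\big)\,ds\le\frac2{1-\sigma^2}.$$
The density of $X(z)$ at $0$ is $\varphi(z)$. By Rice's formula and (1),
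$$\mathbb P(\zeta\text{ exists})=\int_O\mathbb E|\det X'(z)|\,\varphi(z)\,dz\ge\int_O\varphi\to1.$$
The last claim follows from Rice's formula with $\phi=1_S$ and the Cauchy–Schwarz inequality. □

**Lemma 10.** *Let the matrix $B$ and the linear map $D:\mathbb R^n\to H$ be deterministic. Suppose that $\|B^{-1}\|\le K$, $\|D\|\le K'$, $\|B^{-1}\|_F^2/n\to1$ and $\|DB^{-1}\|_F^2/n\to\sigma^2<1$, where $K,K'$ are constants. Then whp*
$$\|(B-WD)^{-1}\|\le2K(1+K')/(1-\sigma)^2.$$

*Proof.* The matrix $-WD$ has the law of $GS$ with $S=(D^*D)^{1/2}$, so Proposition 1(2) applies. By (1),
$$\|B^{-1}g\|\to1,\quad\|SB^{-1}g\|\to\sigma,\quad\|B^{-T}Sg'\|\to\sigma,\quad\langle g',SB^{-1}g\rangle\to0.$$
For a unit vector $h$ put $v=Bh+\|Sh\|g$, so that $h=B^{-1}v-\|Sh\|B^{-1}g$. Uniformly in $h$, this identity gives
$$(1-\sigma-o(1))\|Sh\|\le KK'\|v\|,\qquad1\le K\|v\|+(1+o(1))\|Sh\|,$$
$$\langle g',Sh\rangle\ge-(\sigma+o(1))\|v\|-o(1).$$
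The first two inequalities imply $\|v\|\ge(1-\sigma)/(K(1+K'))-o(1)$. Hence $\|v\|+\langle g',Sh\rangle\ge(1-\sigma)^2/(K(1+K'))-o(1)$. □

We next describe the geometry of a trajectory with the expected inner products. Let $k$ be admissible. For the moment, let $x_0=0,x_1,\dots,x_k$ be any deterministic vectors with
$$\langle x_i,x_j\rangle\to t_{\min(i,j)}.\tag{9}$$
Put $u_{j+1}=\Phi(x_j)+\Phi'(x_j)(x_{j+1}-x_j)$ for $j<k$. Newton's equations for these points read $Ax_j=Wu_j$. By (5) and (7), we also have $\langle u_i,u_j\rangle\to t_{\min(i,j)}$. The limit matrix, for $1\le i,j\le k$, is positive definite.

Let $V$ be the span of the $x_j$ and $U$ the span of the $u_j$. Let $P$ be the orthogonal projection onto $V$, and $\Pi$ the one onto $U^\perp$. For large $n$, let $a_1,\dots,a_k$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_k$, and define $J:H\to V$ by $Ju_j=x_j$ and $J\Pi=0$. The restriction of $J$ to $U$ is asymptotically isometric, so
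$$\langle x_j,J\omega\rangle=\langle u_j,\omega\rangle+o(\|\omega\|).\tag{10}$$
If $t_k<R$, put also
$$D=\Phi'(x_k),\quad u(x)=\Phi(x_k)+D(x-x_k),\quad B=A(I-JD),\quad H_1=U+\mathbb R\Phi(x_k)+DV.$$

**Lemma 11.** *Suppose that $k$ is admissible, $t_k<R$ and (9) holds. For large $n$:*

1. *If $h\perp V$, then $Dh\perp H_1$ and $\|Dh\|^2=\xi'(\|x_k\|^2)\|h\|^2$.*
2. *$I-JD$ is the identity on $V^\perp$ and maps $V$ onto $V$. For $k\ge1$, $\|B^{-1}\|\le C_0^k/\min_{j<k}\sqrt{d_j}$. Under **h4**, $C_0$ can be chosen independently of $k$.*
3. *The solution $x^\circ$ of $x=Ju(x)$ satisfies $\|x^\circ-x_k\|\to0$. For $w=\Pi u(x^\circ)$ and $N=\Pi DB^{-1}$,*
$$\|w\|^2\to f(t_k),\qquad\|B^{-1}\|_F^2/n\to1,\qquad\|N\|_F^2/n\to\xi'(t_k).$$

*Proof.* Item 1 follows from (7). It shows that $JD$ vanishes on $V^\perp$.

Take $h\in V$, and put $\eta_j=\langle x_j,h\rangle$, so that $\eta_0=0$. By (7) and (10), for $j<k$,
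$$\langle x_{j+1},(I-JD)h\rangle=-f'(t_j)\,\eta_{j+1}-\xi''(t_j)\,d_j\,\eta_j+o(\|h\|).$$
Solving this triangular system gives $|\eta_j|\le C_1^k\|(I-JD)h\|+o(\|h\|)$. Under **h4**, the constant $C_1$ is independent of $k$, since $|f'(t_j)|\ge|f'(t_*)|$ and $t_j\le t_*$. By (9),
$$\|h\|^2=(1+o(1))\sum_{j<k}(\eta_{j+1}-\eta_j)^2/d_j.$$
This proves item 2.

By (5) and (7), $\langle u_j,\Phi(x_k)\rangle\to t_j$. Hence (10) gives $\|J\Phi(x_k)-x_k\|\to0$. It follows that
$$x^\circ-x_k=(I-JD)^{-1}(J\Phi(x_k)-x_k)\to0,\qquad\|\Pi\Phi(x_k)\|^2\to\xi(t_k)-t_k.$$
This gives the limit of $\|w\|^2$. Finally, $B^{-1}-A^{-1}$ and $N-D(I-P)A^{-1}$ have bounded norm and rank at most $k$. Item 1 and $\|A^{-1}\|_F^2=n$ give the two remaining limits. □

We can now represent the Newton trajectory by independent Gaussian vectors.

**Lemma 12.** *Let $k$ be admissible. There are a Borel set $\mathcal Z$ of tuples $Z=(z_1,\dots,z_k)\in(\mathbb R^n)^k$, Borel maps $\bar x_1,\dots,\bar x_k:\mathcal Z\to\mathbb R^n$, and a random tuple $Z(W)$ with the following properties.*

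a) *A tuple of independent standard vectors lies in $\mathcal Z$ whp. The points $\bar x_j(Z)$ satisfy (9) uniformly on $\mathcal Z$, and the objects built from them satisfy $AJa_i=z_i$.*

b) *Whp $Z(W)\in\mathcal Z$, and the Newton iterates $x_1,\dots,x_k$ are well defined and equal the points $\bar x_j(Z(W))$.*

c) *Let $\widetilde W$ be a copy of $W$, and put*
$$Q_k(S)=\int_{\mathcal Z}\mathbb P\big((Z,\,AJ+\widetilde W\Pi)\in S\big)\prod_i\varphi(z_i)\,dZ.$$
*For any sequence of Borel sets $S$, if $Q_k(S)\to0$ then $\mathbb P((Z(W),W)\in S)\to0$.*

*Proof.* For $k=0$ we have $J=0$ and $\Pi=I$, and there is nothing to prove. Assume the lemma for $k$, and let $k+1$ be admissible. Put $\sigma^2=\xi'(t_k)<1$.

Work under $Q_k$ with $Z\in\mathcal Z$ fixed, so that $W=AJ+\widetilde W\Pi$, and drop the bars. Lemmas 9–11 apply along every sequence of such $Z$. Their conclusions are therefore uniform in $Z$.

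Introduce the variable $y=B(x-x^\circ)=Ax-AJu(x)$. Then $\Pi u(x)=w+Ny$, and
$$F(x_k)+F'(x_k)(x-x_k)=y-\widetilde W(w+Ny),\qquad F'(x_k)=B-\widetilde W\Pi D=(I-\widetilde WN)B.\tag{11}$$
Apply Lemma 9 to $\widetilde W$, $w$ and $N$, and define
$$\bar x_{k+1}(Z,z)=x^\circ+\lambda(z)B^{-1}z\qquad(z\in O).$$
By (11), whp the Newton step from $x_k$ exists and leads to $\bar x_{k+1}(Z,\zeta)$. The vector $\zeta$ is a function of $(Z,W)$, since $W$ and $\widetilde W$ agree on $U^\perp$.

Let $z$ be standard. By (1), $\|Nz\|^2\to\sigma^2$ and $\langle w,Nz\rangle\to0$. The equation $\|a(z)\|=1$ then gives
$$\lambda(z)^2\to f(t_k)/(1-\sigma^2)=d_k.$$
Also $\|A^{-1}z\|\to1$ and $\|PA^{-1}z\|\to0$. By Lemma 11,
$$\bar x_{k+1}-x_k=\sqrt{d_k}\,A^{-1}z+o(1).$$
This step is asymptotically orthogonal to $V$ and has squared length tending to $d_k$. So there is a set $\mathcal Z_+$ of pairs $(Z,z)$, with $Z\in\mathcal Z$ and $z\in O$, whose probability tends to one and on which (9) holds uniformly for $k+1$.

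Mark the objects of the longer trajectory with a plus sign. Since $\Pi u_{k+1}=\lambda(z)a(z)$, we have $a_{k+1}=a(z)$. Since $A\bar x_{k+1}=AJu_{k+1}+\lambda(z)z$, we have $AJ_+a_{k+1}=z$. This proves a). It also shows that, conditionally on $\widetilde Wa(z)=z$, the operator $AJ+\widetilde W\Pi$ has the law used to define $Q_{k+1}$.

Now let $Q_{k+1}(S)\to0$. Consider the pairs $(Z,W)$ for which $F'(x_k)$ is singular, or $\zeta$ does not exist, or $(Z,\zeta)\notin\mathcal Z_+$, or $(Z,\zeta,W)\in S$. By Lemma 9 and Jensen's inequality in $Z$, their $Q_k$-measure is at most
$$o(1)+C\big(Q_{k+1}(S)+o(1)\big)^{1/2}\to0.$$
Append $\zeta$ to $Z(W)$. Properties b) and c) for $k$ now give b) and c) for $k+1$. □

**Corollary 13.** *The assertions of Theorem 3 under **h3** and under **h4** hold.*

*Proof.* Under **h3** every $k$ is admissible, so Lemma 12 gives the first two limits in (3). Under $Q_k$,
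$$F(x_k)=A\big(x_k-J\Phi(x_k)\big)-\widetilde W\Pi\Phi(x_k).$$
By the proof of Lemma 11 and by (1), its squared norm tends to $f(t_k)$. Property c) transfers this limit to the true law.

Assume **h4**, and fix $r\in(t_*,R)$. Whp $F'$ is $L$-Lipschitz on $B_r$ for a constant $L$. By Proposition 5, $d_k$ tends to zero doubly exponentially, and $\min_{j<k}d_j=d_{k-1}$ for large $k$.

Apply Lemma 10 to (11). The norm of $\Pi D$ is bounded independently of $k$, and $\xi'(t_k)\le\xi'(t_*)<1$. Using Lemma 11(2), property c) and (3), we find that for each large fixed $k$, whp
$$\|F'(x_k)^{-1}\|\le K_k:=C_2^k/\sqrt{d_{k-1}},\qquad\|F'(x_k)^{-1}F(x_k)\|\le\beta_k:=2\sqrt{d_k},$$
with $C_2$ independent of $k$. Since $d_k\le Cd_{k-1}^2$, both $\beta_k$ and $K_k\beta_k$ tend to zero as $k\to\infty$.

Proposition 1(4) therefore applies at $x_k$, whp, for each large fixed $k$. The sequence converges to a zero $x_*$, and $\|x_*-x_k\|\le2\beta_k$. As $k$ can be taken arbitrarily large, (3) implies (4). Finally, fix one such $k$. The $Q$-quadratic estimate holds from index $k$ onward with constant $K_kL$, and (4) supplies a constant for the finitely many earlier indices. □

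### 2.4 Majorant functions without a root

**Corollary 14.** *The converse assertion of Theorem 3 holds.*

*Proof.* Take the admissible $k$ given by Proposition 5. If $t_k>r$, Lemma 12 shows that whp $x_k\notin B_r$. Suppose then that $t_k\le r$ and $\sigma^2:=\xi'(t_k)\ge1$. By Lemma 12, it suffices to show that under $Q_k$, whp, Newton's equation $Ax=Wu(x)$ has no solution in $B_r$.

Write a solution as $x=v+h$ with $v\in V$ and $h\perp V$. Let $\tilde v\in U$ satisfy $J\tilde v=v$, and put $\omega=u(v)-\tilde v\in H_1$. Since $W\tilde v=Av$, the equation becomes
$$Ah-WDh=W\omega.\tag{12}$$
The vector $\omega$ cannot be small. Indeed, $J\omega=-(I-JD)(v-x^\circ)$ gives $\|v-x^\circ\|\le C\|\omega\|$. Then $\Pi\omega=w+\Pi D(v-x^\circ)$ gives $\|w\|\le C\|\omega\|$. Since $\|w\|^2\to f(t_k)>0$, we have $\|\omega\|\ge c$ for every $v$.

By Lemma 11(1), $WD=\sigma_nG$ on $V^\perp$, where $\sigma_n^2=\xi'(\|x_k\|^2)\to\sigma^2$. Complete $G$ on $V$ with independent Gaussian entries. Then $G$ is standard and independent of $Z$ and of the restriction of $W$ to $H_1$. Extend $a_1,\dots,a_k$ to an orthonormal basis of $H_1$. The images of this basis under $W$ are $z_1,\dots,z_k$ and at most $k+1$ further standard vectors, all independent of each other and of $G$.

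Put $M=A-\sigma_nG$. Since $\sigma\ge1$, Proposition 8 applies with any $\theta>0$. Replacing $\sigma_n$ by $\sigma$ changes $M$ by $o(1)$ in norm. Hence (1) gives, for a suitable $\mu$ and uniformly in $\omega\in H_1$,
$$\langle W\omega,(MM^T+\mu I)^{-1}W\omega\rangle\ge(\theta-o(1))\|\omega\|^2.$$
By (12), $W\omega=Mh$, so the left side is at most $\|h\|^2\le r$. This is a contradiction when $\theta>r/c^2$. □

Corollaries 13 and 14 prove Theorem 3.

### 2.5 Optimality

Fix a $k$-round method. Let $P_j$ be the orthogonal projection onto $V_j$, and put
$$L_j(x)=F(P_jx)+F'(P_jx)(x-P_jx),\qquad E_j=F-L_j.$$
Knowing $L_j$ is equivalent to knowing $F$ and $F'$ on $V_j$. Let $\mathcal F_j$ be generated by the seed and $L_0,\dots,L_j$. Put also $L_{-1}(x)=Ax$ and $E_{-1}=-T$, and let $\mathcal F_{-1}$ be generated by the seed. Thus $V_{j+1}$ is $\mathcal F_j$-measurable for $j\ge-1$.

**Lemma 15.** *Given $\mathcal F_j$, the coordinates of $E_j$ are independent centered Gaussian fields with covariance $K_j/n$. Here $K_{-1}(x,y)=\xi(\langle x,y\rangle)$ and*
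$$K_j(x,y)=e\big(\langle P_jx,P_jy\rangle,\langle x,y\rangle\big)\qquad(j\ge0).$$

*Proof.* For a fixed subspace $V$ with projection $P$, let $H_V$ be the closed span of all $\Phi(v)$ and $\Phi'(v)s$ with $v\in V$ in the domain and $s\in\mathbb R^n$. By (7), the vector
$$\Phi(x)-\Phi(Px)-\Phi'(Px)(x-Px)$$
is orthogonal to $H_V$, and two such vectors have inner product $e(\langle Px,Py\rangle,\langle x,y\rangle)$. So observing $L_j$ amounts to observing $W$ on $H_{V_j}$, while $E_j$ involves only $W$ on the orthogonal complement.

The claim is clear for $j=-1$. Assume it for $j$, and condition on $\mathcal F_j$, which fixes $V_{j+1}\supset V_j$. In the decomposition $E_j=(L_{j+1}-L_j)+E_{j+1}$, the two terms involve $W$ on the orthogonal spaces $H_{V_{j+1}}\ominus H_{V_j}$ and $H_{V_{j+1}}^\perp$. They are therefore conditionally independent, which proves the claim for $j+1$. □

**Lemma 16.** *Let $\eta>0$. Whp, for every zero $y$ of $F$ in $B_r$, the numbers $q=\|y\|^2$ and $\delta_j=\operatorname{dist}(y,V_j)^2$ satisfy*
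$$\delta_0\ge\xi(q)/\chi(q)-\eta,\qquad\delta_{j+1}\ge\psi(q,\delta_j)-\eta\quad(0\le j<k).$$

*Proof.* Fix $j\ge0$, and write $P,L,E,K$ for $P_j,L_j,E_j,K_j$. Put $V'=V_{j+1}$ and $\ell=\dim V'=o(n)$.

*Localization.* The triples $(q,\delta,\delta')$ with $0\le\delta\le q\le r$ and $0\le\delta'\le\psi(q,\delta)-\eta$ form a compact set on which $\delta>0$. By a finite covering, it suffices to fix $0\le\tau<q\le r$ and $0<\Delta<\psi(q,q-\tau)$, and to find $\alpha>0$ such that whp $F$ has no zero in
$$O=\big\{x:\ |\|x\|^2-q|<\alpha,\ \ |\|Px\|^2-\tau|<\alpha,\ \ \operatorname{dist}(x,V')^2<\Delta\big\}.$$
Put $e_0=e(\tau,q)$, $\sigma^2=\xi'(\tau)$ and $\beta=\xi'(q)-\xi'(\tau)$. Then $\psi(q,q-\tau)=e_0/\max\{1-\sigma^2,\beta\}$. We can thus choose $\theta$ and $\beta_+>\beta$ with
$$\Delta/e_0<\theta,\qquad\theta(1-\sigma^2)<1,\qquad\theta\beta_+<1.$$
Take $\mu$ and $\alpha$ from Proposition 8. Decrease $\alpha$ until $q+\alpha<R$ and, on $O$,
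$$\xi'(\|x\|^2)-\xi'(\|Px\|^2)\le\beta_+,\qquad e_-\le K(x,x)\le e_+,$$
where the constants $0<e_-\le e_0\le e_+$ satisfy
$$\log(e_+/e_-)<\mu\,(\theta-\Delta/e_0).\tag{13}$$

By Propositions 7 and 8, whp $L(x)$, $L'(x)$ and $M=F'(Px)$ are bounded by a constant on $O$, and $m_\mu(M)\ge\theta$ there. This event belongs to $\mathcal F_j$. We condition on $\mathcal F_j$, assume the event, and bound the expected number of zeros in $O$ by Rice's formula.

*The determinant.* Define $\nu\in[\mu,1/\theta]$ by $m_\nu(M)=\theta$. Both $M$ and $\nu$ depend on $x$ only through $Px$. The function $t\mapsto\log\det(M^TM+tI)$ is concave and has derivative $n\theta$ at $\nu$. Hence
$$\det(M^TM+tI)\le\det(M^TM+\nu I)\exp\big(n\theta(t-\nu)\big)\qquad(t>0).\tag{14}$$

Differentiating $K$ shows that $n$ times the covariance of a row of $E'(x)$ equals
$$\big(\xi'(\|x\|^2)-\xi'(\|Px\|^2)\big)I-\xi''(\|Px\|^2)\|x-Px\|^2P$$
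plus a bounded matrix supported on $\operatorname{span}\{x,Px\}$. Conditioning on $F(x)=0$ keeps the rows independent and can only reduce their common covariance. So that covariance is $\Sigma/n$ with $\Sigma\preceq\beta_+I+CP'$, where $P'$ is a projection of rank at most two.

The conditional mean $M_1$ of $F'(x)$ is $L'(x)$ plus a matrix of rank at most one. The latter is bounded, because $L(x)$ is bounded and $K(x,x)\ge e_-$. Since $L'(x)=M$ on $V_j^\perp$, the matrix $M_1-M$ is bounded and has rank at most $\ell+1$.

It follows that $M_1^TM_1+\frac sn\Sigma\preceq M^TM+tI+Y$, where $t=\beta_+s/n$ and $Y$ is symmetric, with rank at most $2\ell+4$ and norm at most $C(1+t)$. For any $\vartheta\in(0,1)$ we therefore have
$$\det\big(M_1^TM_1+\tfrac sn\Sigma\big)\le(1+C/\vartheta)^{2\ell+4}\det\big(M^TM+(t+\vartheta)I\big).$$
Insert this bound and (14) in Proposition 2. The remaining integral is $\int_0^\infty\exp(-s+\theta\beta_+s)\,ds<\infty$. Since $\ell=o(n)$ and $\vartheta$ is arbitrary, we obtain, uniformly on $O$,
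$$\mathbb E\big[\,|\det F'(x)|\ \big|\ \mathcal F_j,\ F(x)=0\big]\le\det(M^TM+\nu I)^{1/2}\exp\big(-n\theta\nu/2+o(n)\big).\tag{15}$$

*The density.* Write $x=v+h$ with $v\in V'$ and $h\perp V'$. As $V_j\subset V'$, the matrix $M$ and the number $\nu$ depend only on $v$, and $L(x)=L(v)+Mh$. On $O$ we have $\|h\|^2<\Delta$. So the conditional density of $F(x)$ at zero is at most
$$\Big(\frac n{2\pi e_-}\Big)^{n/2}\exp\Big(-\frac n{2e_+}\big(\|L(v)+Mh\|^2+\nu\|h\|^2-\nu\Delta\big)\Big).$$
Integrate over all $h\perp V'$ by completing the square. By Fischer's inequality, the compression of $M^TM+\nu I$ to $V'^\perp$ has determinant at least $C^{-\ell}\det(M^TM+\nu I)$. The integral is therefore at most
$$(Cn)^{\ell/2}\Big(\frac{e_+}{e_-}\Big)^{n/2}\exp\Big(\frac{n\nu\Delta}{2e_0}\Big)\det(M^TM+\nu I)^{-1/2}.\tag{16}$$

*Conclusion.* The determinants in (15) and (16) cancel. The variable $v$ ranges in a ball of volume at most $(C/\ell)^{\ell/2}$, read as $1$ when $\ell=0$, and $(Cn/\ell)^{\ell/2}=\exp(o(n))$. Since $\nu\ge\mu$, the conditional expected number of zeros in $O$ is at most
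$$\exp\Big(\frac n2\Big[\log\frac{e_+}{e_-}-\mu\Big(\theta-\frac\Delta{e_0}\Big)\Big]+o(n)\Big).$$
By (13), this tends to zero.

For the bound on $\delta_0$, repeat the argument with $j=-1$ and $0<\Delta<\xi(q)/\chi(q)$. Omit the condition on $Px$, and take $V'=V_0$, $L(x)=Ax$, $M=A$, $e_0=\xi(q)$, $\sigma=0$ and $\beta=\xi'(q)$. □

**Corollary 17.** *Theorem 4 holds.*

*Proof.* For $\eta'>0$, consider the tuples $(q,\delta_0,\dots,\delta_k)$ with $0\le\delta_j\le q\le r$ that satisfy (6) up to an error $\eta'$. These sets are compact, and they decrease to the solution set of (6) as $\eta'\downarrow0$. By Proposition 6, for small $\eta'$ every such tuple has $\delta_k\ge\varepsilon_k-\eta$. Apply Lemma 16 with $\eta'$, and use $\|\hat x-y\|^2\ge\operatorname{dist}(y,V_k)^2$.

Under **h4**, choose $r>t_*$ with $f'(r)<0$. By (4), whp $x_*\in B_r$, which gives the last assertion. □

## 3 Final Remarks

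We apply the theorems to three families, beginning with the two classical majorant functions.

**Quadratic systems.** Let $\xi(t)=c_0+c_2t^2$, so that $f$ is Kantorovich's polynomial. Condition **h4** reads $4c_0c_2<1$. If $4c_0c_2>1$, Newton's method whp breaks down or leaves any fixed ball. If $4c_0c_2\ge1$, the squared error of every $k$-round method, with respect to every zero in $B_r$, is whp at least $b2^{-k}-\eta$.

The deterministic principle does not reach this threshold. Take $A=I$ and a fixed unit vector $u$. On $u^\perp$, the matrix $T'(u)$ is $\sqrt{2c_2}$ times a standard matrix, so $\|T'(u)\|\ge2\sqrt{2c_2}-o(1)$. In the Euclidean norm, any majorant function at the origin in the sense of [12] is at least
$$\|F(0)\|-t+\|T'(u)\|\,t^2/2.$$
Whp this has no root once $c_0c_2>1/32$, whereas Theorem 3 gives convergence for all $c_0c_2<1/4$.

**Analytic systems.** Let $\xi(t)=\beta^2+\sum_{p\ge2}\gamma^{2(p-1)}t^p$. Then $\|T(0)\|\to\beta$, and the term of degree $p$ has norm about $\gamma^{p-1}$ at a fixed unit vector. The majorant function is
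$$f(t)=\frac t{1-\gamma^2t}-2t+\beta^2,$$
which is the function used for Smale's theorem in [12, 23], with squared parameters. Condition **h4** reads $\beta\gamma<\sqrt2-1$.

**Kostlan systems.** For $\xi(t)=c(1+t)^d$ with $d\ge2$, condition **h4** reads $c<(d-1)^{d-1}/d^d$. For this and every other polynomial $\xi$ of degree $d$, the rate in Theorem 4 satisfies $\rho\ge1/d$.

Under **h4**, $t_*-t_k$ decays doubly exponentially, so $\varepsilon_k=t_*-t_k$ for all large $k$, whatever $r\in(t_*,R)$. For such $k$, Newton's method remains optimal even if any zero in $B_r$ is accepted. In the limit $n\to\infty$, coming within $\varepsilon$ of a zero in $B_r$ thus takes $\log_2\log(1/\varepsilon)+O(1)$ rounds under **h4**. If **h4** fails, it takes at least a constant times $\log(1/\varepsilon)$ rounds, when it is possible at all.

Some questions are not settled here. When $t_*$ is a double root, we know the limit of every fixed step and the lower bound for all methods, but not the probability that the whole sequence converges. When $f$ has no root, we do not exclude that the iterates return and converge after a number of steps that grows with $n$. Finally, the proofs use Gaussian coefficients and independent equations, so they do not cover other distributions or gradient systems.
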